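# Adversarial Combinatorial Bandits with Time-Varying Anytime Constraints: Polylogarithmic Realized Violation at Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bandit algorithm must randomize against adversarial rewards. Even if it satisfies its constraints in expectation, independent sampling makes the arms actually played violate them by order $\sqrt T$. We show that this error can be removed while the algorithm learns. We consider combinatorial semi-bandits in which an oblivious adversary chooses both the rewards and time-varying constraint vectors, and each slot's constraints are revealed just before the decision. Our algorithm, Balanced Relay Mirror Descent (BRMD), plays $m$ of $d$ arms with regret $\tilde O(\sqrt{mdT}+md)$. With high probability, its realized cumulative violation is polylogarithmic in $T$ in every slot. No Slater condition is needed. With unit switching costs it attains regret $\tilde O(T^{2/3})$ and violation $\tilde O(T^{1/3})$, and both exponents are optimal. The proof has two main parts. The first modifies mirror descent, at constant extra regret, so that each coordinate changes scale only polylogarithmically often. The second is a vector balancing walk that switches rarely and tolerates any feedback that preserves these scales.**

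## I. Introduction

Huang, Liu and Xu [1] introduced adversarial **combinatorial bandits** with **switching costs** and **anytime cumulative constraints**. Their formulation requires the penalties of the arms actually played to have a nonpositive sum at every time. Their B-FTRL algorithm has regret $O(T^{2/3})$ and meets this requirement in expectation, for fixed and known penalty vectors. The difference between expected and realized penalties is left to a concentration inequality.

A deployed system experiences the realized penalties, and these usually change from slot to slot.

- *Wireless scheduling.* The airtime or energy used by a link depends on the current channel and packet. Operators sharing a band must stay close to their agreed shares at all times.
- *Adaptive experiments.* Subjects arrive with covariates. The experimenter wants to favor good treatments while keeping the compared groups balanced in every covariate.

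Without rewards, this is **online vector balancing**, where logarithmic error is possible if the vectors are fixed in advance [2], [3]. It is tempting to round the probabilities of a bandit algorithm with such a method. But those probabilities depend on earlier feedback, and hence on the rounding method's own coins. Its input is then adaptive, and adaptive inputs can force error $\Omega(\sqrt T)$ [4].

We prove that learning and balancing are nevertheless compatible. Our balancing walk needs only the *order of magnitude* of each probability to be fixed in advance. Our learner changes these orders of magnitude only $O(d\log^2(dT))$ times. Together they reduce the realized violation from polynomial to polylogarithmic in $T$. They also determine, up to logarithms, the dependence on $T$ in the tradeoff between regret, switching and violation.

## II. Related Work

**Adversarial Semi-Bandits and Switching Cost** Without constraints, regret $O(\sqrt{mdT})$ is attainable [5], and order $\sqrt T$ is necessary [6]. With switching costs, blocking gives $\tilde O(T^{2/3})$ [7], which is optimal up to logarithms [8]. The logarithm was recently determined in [9].

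**Bandits with Arm Selection Constraints** For stochastic rewards, anytime constraints are studied in [10], [11], and with switching costs in [12]. The closest work is [1]. It states an $O(\sqrt T)$ high-probability violation bound by applying Hoeffding's inequality across slots. However, all slots of a block share one sample, and its violation can be of order $T^{2/3}$ (Section V-B).

Work on adversarial constraints [13]–[15] controls the violation of the *fractional* decisions, usually without seeing the constraint before acting. Converting such guarantees to the played arms by concentration adds $\tilde O(\sqrt T)$ [15]. This is the term we remove. Some restriction on the benchmark is necessary [16], and we use the per-slot feasibility of [13], [14].

**Online Discrepancy** Our linear restoring force comes from the self-balancing walk of Alweiss, Liu and Sawhney [2]. We add momentum to limit switching, and we allow the sampling probabilities to depend on the walk. Deterministic online consensus halving needs order $\epsilon^{-2}$ cuts [17], which corresponds to error $T/\sqrt S$ with $S$ switches. Our randomized walk achieves $\tilde O(T/S)$ against an oblivious adversary.

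**Negative Regret** We use composite mirror descent [18]. Paying for parameter changes with negative regret is an idea from [19], [20]. Our feasibility term is an online Newton step [21], analyzed for nonnegative linear regret as in [22]. The relay construction and its combination with balancing are, to our knowledge, new.

## III. Problem Formulation

### A. Model

Let $1\le m<d$, and let the horizon $T\ge2$ be known. The super-arms and their convex hull are
$$\mathcal D=\{X\in\{0,1\}^d:\|X\|_1=m\},\qquad \mathcal P=\{x\in[0,1]^d:\|x\|_1=m\}.$$
Selecting *at most* $m$ arms reduces to this case by adding $m$ dummy arms with zero rewards and penalties.

**Reward:** The adversary fixes $\ell_1,\dots,\ell_T\in[-1,1]^d$ in advance. In slot $t$ the learner plays $X_t\in\mathcal D$, earns $\langle\ell_t,X_t\rangle$, and observes the rewards of the selected arms.

**Switching Cost:** The learner pays $H(X_t,X_{t-1})\le\lambda\mathbb 1\{X_t\ne X_{t-1}\}$, with $X_0=X_1$.

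**Constraints:** The adversary also fixes matrices $W_t\in[-1,1]^{K\times d}$ with rows $w_t^k$. The learner sees $W_t$ at the start of slot $t$. Every column has Euclidean norm at most a known $G\ge1$; the value $G=\sqrt K$ always works. We assume only that
$$\mathcal X=\{x\in\mathcal P:W_tx\le0\text{ for all }t\}$$
is nonempty. This set is not known in advance. It may have empty interior and may contain no super-arm. The model of [1] is the case of constant $W_t$.

### B. Regret

Write $\mathbf{REG}=\mathbf{REG}^{\rm reward}+\mathbf{REG}^{\rm switching}$, where
$$\mathbf{REG}^{\rm reward}=\max_{x\in\mathcal X}\sum_t\langle\ell_t,x\rangle-\mathbb E\sum_t\langle\ell_t,X_t\rangle,\qquad \mathbf{REG}^{\rm switching}=\mathbb E\sum_tH(X_t,X_{t-1}).$$
The realized anytime violation is
$$V=\max_{t\le T}\ \max_{k\le K}\ \sum_{\tau\le t}\langle w_\tau^k,X_\tau\rangle .$$

## IV. Algorithm

BRMD uses $N=T/B$ blocks $\mathcal B_1,\dots,\mathcal B_N$ of length $B$. If $B$ does not divide $T$, pad with null slots, which at most doubles $T$. A *planner* chooses a point $x_n\in\mathcal P$ for each block, and a *sampler* chooses the arms. For a confidence parameter $\delta\le1/T$, set
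$$\Lambda=\ln\frac{3T^2(d+K+1)}{\delta},\quad \theta=\frac1{2B},\quad \kappa=\frac{\theta}{(500mG)^2\Lambda},\quad \eta=\sqrt{\frac{m\ln d}{8dN}} .$$

**Planner:** Let $x_1=(m/d)\mathbf 1$ and $\mathcal P'=(1-1/T)\mathcal P+x_1/T$. After block $n$, given a loss estimate $\hat c_n\ge0$, compute
$$x_{n+1}=\arg\min_{x\in\mathcal P'}\ \langle\hat c_n,x\rangle+\eta^{-1}\mathrm{KL}(x,x_n)+R_n(x)+Q_n(x).\tag{1}$$
Here $\mathrm{KL}(x,y)=\sum_i(x_i\ln(x_i/y_i)-x_i+y_i)$. The convex functions $R_n$ and $Q_n$ are defined next.

**Relays:** Call the $2d$ functions $x_i$ and $1-x_i$ the *slacks*. On $\mathcal P'$ they lie in $[1/(dT),1]$. There is one relay for each slack $f$ and each level $a\in\{3^{-1},\dots,3^{-J}\}$, where $J=\lceil\log_3(dT)\rceil$. A relay has a mode and a remaining strength $\sigma>0$. Its penalty is
$$\sigma\,(a-f(x))_+\ \text{ in mode high},\qquad \sigma\,(f(x)-3a)_+\ \text{ in mode low}.$$
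The function $R_n$ is the sum of these penalties.

The optimality condition for (1) supplies a subgradient of each penalty at $x_{n+1}$; break ties by a fixed rule. This subgradient is $-\varphi\nabla f$ in mode high and $\varphi\nabla f$ in mode low, for some *force* $\varphi\in[0,\sigma]$. The force is $\sigma$ if the argument of $(\cdot)_+$ is positive, and $0$ if it is negative.

After each step, subtract $\varphi$ from $\sigma$. If the strength reaches zero, the relay *flips* to the other mode and is refilled. Every relay starts in mode high, and its successive full strengths are
$$\tfrac1d\ (\text{high}),\ \ \tfrac1d\ (\text{low}),\ \ \tfrac2d\ (\text{high}),\ \ \tfrac2d\ (\text{low}),\ \ \tfrac4d\ (\text{high}),\ \dots$$
Blocks 1 and 2 each start an *epoch*. So does block $n+1$ whenever the computation of $x_{n+1}$ flips a relay.

Intuitively, a relay is only worn down by a persistent trend, and a full down-and-up cycle earns negative regret. This gain pays for making the next cycle twice as hard.

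**Feasibility term:** Among the $K$ block averages $B^{-1}\sum_{t\in\mathcal B_n}w_t^k$, let $g_n$ be one with the largest inner product with $x_n$. Put $\nu_n=(\langle g_n,x_n\rangle-m/T)_+$, and replace $g_n$ by $0$ if $\nu_n=0$.

Let $\Gamma=m+md\ln(1+T)$. Independently of the epochs, group the blocks into *phases* $j=0,1,\dots$. A phase ends with the first block at which its sum of $\nu_n$ reaches $8\Gamma$. For block $n$ in phase $j$, set
$$A_n=I+\frac1{2m}\sum_{n'\le n,\ n'\text{ in phase }j}g_{n'}g_{n'}^\top,\qquad Q_n(x)=\frac{2^j}{\Gamma}\Big(\langle g_n,x\rangle+\tfrac12\|x-x_n\|_{A_n}^2\Big).$$

**Sampler:** Let the *reference* $\bar x$ be the planner's point in the first block of the current epoch. Define
$$s_i=\min\{\bar x_i,1-\bar x_i\},\qquad \Sigma=\operatorname{diag}(s)-ss^\top/\|s\|_1,$$
with $\Sigma=0$ if $s=0$. Then $0\preceq\Sigma\preceq\operatorname{diag}(s)$, $\Sigma\mathbf 1=0$ and $\|s\|_1\le m$.

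For $t\in\mathcal B_n$, let $e_t=X_t-x_n$. The *ledger* $S_t$ is the sum of $W_\tau e_\tau$ over the slots $\tau\le t$ of the current epoch. It is reset to zero when an epoch starts.

Put $z_t=\kappa W_t^\top S_{t-1}$, and call slot $t$ *regular* if $\|z_t\|_\infty\le1/(18m)$. Set $p_t=x_n-\Sigma z_t$ in a regular slot, and $p_t=x_n$ otherwise. Since $|(\Sigma z)_i|\le2s_i\|z\|_\infty$,
$$|p_{t,i}-x_{n,i}|\le s_i/(9m).\tag{2}$$
Lemma 1(b) below therefore guarantees $p_t\in\mathcal P$. The rule $P(p)$ draws a super-arm with mean $p$ (see the Appendix).

> **Algorithm 1: BRMD.** For each block $n=1,\dots,N$:
>
> 1. If $n$ starts an epoch, set $\bar x=x_n$ and reset the ledger.
> 2. Draw $Y_n\sim P(x_n)$ and make it the current super-arm.
> 3. In each slot $t\in\mathcal B_n$, observe $W_t$ and toss a coin with heads probability $\theta$. On heads, replace the current super-arm by a draw from $P(p_t)$. Play the current super-arm and update the ledger.
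> 4. Let $I_{n,j}$ indicate that the first $j$ coins of the block were tails. Set
> $$\hat c_{n,i}=\frac{Y_{n,i}}{Bx_{n,i}}\sum_{j=1}^B\frac{I_{n,j}}{(1-\theta)^j}\big(1-\ell_{(n-1)B+j,\,i}\big).$$
> 5. Compute $x_{n+1}$ by (1), and update the relays and the phase.

The estimate uses only observed rewards. Since $(1-\theta)^B\ge1/2$, conditionally on the history before block $n$,
$$\mathbb E\,\hat c_n=\mathbf 1-\frac1B\sum_{t\in\mathcal B_n}\ell_t,\qquad 0\le\hat c_{n,i}\le\frac{4Y_{n,i}}{x_{n,i}},\qquad \mathbb E\sum_ix_{n,i}\hat c_{n,i}^2\le16d.\tag{3}$$

## V. Regret Analysis

### A. Main results

**Theorem 1.** For every block length $B\le T$ and every $\delta\le1/T$, BRMD satisfies
$$\mathbf{REG}^{\rm reward}=O\big(\sqrt{mdBT\Lambda^3}+mdB\Lambda^3\big),\qquad \mathbf{REG}^{\rm switching}=O(\lambda T/B).$$
With probability at least $1-\delta$,
$$V=O(mdGB\Lambda^3).$$
All implied constants are absolute.

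Taking $B=1$ gives polylogarithmic violation at essentially the unconstrained regret rate. Table I compares this with drawing one independent sample per block, as in [1].

**TABLE I. Dependence on $T$**

| $B$ | Reward regret | Switches | Violation of BRMD | Violation of independent sampling |
|---|---|---|---|---|
| $1$ | $\tilde O(\sqrt T)$ | $O(T)$ | $O(\log^3T)$ | order $\sqrt T$ |
| $T^{1/3}$ | $\tilde O(T^{2/3})$ | $O(T^{2/3})$ | $\tilde O(T^{1/3})$ | order $T^{2/3}$ |

When penalties vary, one may prefer a benchmark that reacts to them. Suppose that $M\ge2$ policies recommend points $\pi_t^j\in\mathcal P$ with $W_t\pi_t^j\le0$. The recommendations are fixed in advance and revealed with $W_t$. Here $\mathcal X$ may be empty.

**Theorem 2.** A variant of BRMD has expected reward regret $\tilde O(\sqrt{m(d+M)T}+mM)$ against the best of the $M$ policies. With probability at least $1-\delta$, it has $V=\tilde O(mMG)$. The hidden factors are polylogarithmic in $d,M,K,T,1/\delta$.

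The next theorem shows that the tradeoff is tight and that the information assumptions are needed.

**Theorem 3.** Fix $m,d,K$, let $\delta=1/T$, and let $H=\lambda\mathbb 1\{X_t\ne X_{t-1}\}$ with $\lambda\in[0,1]$. There is $v_0=O(\log^3T)$ such that, for every budget $v\ge v_0$, BRMD with a suitable $B$ has $V\le v$ with probability at least $1-\delta$ and
$$\mathbf{REG}=\tilde O\big(\sqrt T+\lambda^{1/3}T^{2/3}+\lambda T/v\big).\tag{4}$$
Already for $m=1$, $d=2$ and $K\le4$, the following hold.

(i) Every algorithm that has $V\le v$ with probability at least $1/2$ on all instances suffers the regret in (4), up to logarithms, on some instance.

(ii) If $W_t$ is revealed only after $X_t$ is chosen, every algorithm has $V\ge\sqrt T/2$ with probability at least $3/16$ on some instance.

(iii) If $W_t$ may depend on past actions, the adversary can force $V\ge\sqrt{T/2}$.

### B. Proofs

The analysis rests on two lemmas, proved in the Appendix. The first is deterministic.

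**Lemma 1 (Planner).** Run the planner with any $\eta>0$ and any $\hat c_n\in[0,U]^d$. Let $u\in\mathcal P'$ satisfy $\langle g_n,u\rangle\le m/T$ for all $n$, and put $Z=4+NmU+\eta^{-1}m\ln d$. Then:

(a) $\displaystyle\sum_n\langle\hat c_n,x_n-u\rangle\le\frac{m\ln d}\eta+\frac\eta2\sum_{n,i}x_{n,i}\hat c_{n,i}^2+4$.

(b) If blocks $n,n'$ lie in the same epoch, then $f(x_n)\le9f(x_{n'})$ for every slack $f$.

(c) The number of epochs is $E=O(d\ln^2(dTZ))$, and $\sum_n\nu_n=O(md\ln^2(dTZ))$.

For use in Theorem 2, the second lemma lets the reference vary between blocks. The adversary's sequences are treated as constants.

**Lemma 2 (Sampler).** Suppose that $x_n$, and whether block $n$ starts an epoch, are determined by the history before block $n$. Suppose that an epoch starting at block $n_0$ uses references $(\bar x_n)_{n\ge n_0}$ in $\mathcal P$ that are all determined by the history before block $n_0$. Suppose finally that, while the epoch lasts,
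$$f(\bar x_n)/9\le f(x_n)\le9f(\bar x_n)\quad\text{for every slack }f.$$
Then, with probability at least $1-\delta$, for every epoch with first slot $t_0$ and every slot $\tau$ in it,
$$\|S_\tau\|_\infty\le26000\,mGB\Lambda,\qquad \Big|\sum_{t=t_0}^\tau\langle\ell_t,e_t\rangle\Big|\le74\sqrt{mB\Lambda(\tau-t_0+1)}+12mB\Lambda .$$

*Proof of Theorem 1.* Let $x^*$ be optimal in $\mathcal X$ and put $u=(1-1/T)x^*+x_1/T$. Then $\langle g_n,u\rangle\le m/T$, and replacing $x^*$ by $u$ loses at most $2m$ reward. Lemma 1 applies with $U=4dT$. It gives $E=O(d\Lambda^2)$ and $\sum_n\nu_n=O(md\Lambda^2)$ on every sample path. By Lemma 1(b), Lemma 2 applies as well.

Both $x_n$ and $u$ have coordinate sum $m$. Hence (3) and Lemma 1(a) give
$$\mathbb E\sum_n\sum_{t\in\mathcal B_n}\langle\ell_t,u-x_n\rangle=B\,\mathbb E\sum_n\langle\hat c_n,x_n-u\rangle\le\sqrt{32\,mdBT\ln d}+4B .$$
On the event of Lemma 2, summing over epochs and applying Cauchy–Schwarz gives
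$$\Big|\sum_{t\le T}\langle\ell_t,e_t\rangle\Big|\le74\sqrt{mB\Lambda ET}+12mB\Lambda E.$$
The complementary event contributes at most $2mT\delta\le2m$ in expectation. This proves the reward bound.

A switch requires a new block or a head. The expected number of switches is thus at most $N+\theta T=3T/(2B)$.

For the violation, write $X_t=x_n+e_t$. In any constraint, the points $x_n$ contribute at most $B(\nu_n+m/T)$ in a complete block and at most $mB$ in a partial block. The errors $e_t$ contribute one ledger value per epoch. On the event of Lemma 2, therefore,
$$V\le B\sum_n\nu_n+m+mB+26000\,mGB\Lambda E=O(mdGB\Lambda^3).\qquad\blacksquare$$

*Proof of Theorem 2.* Take $B=1$. Run the planner with $(m,d)$ replaced by $(1,M)$, with $g_t=0$, $\nu_t=0$ and $\eta=\sqrt{\ln M/(8mdT)}$. Denote its points by $\mu_t$. In an epoch starting at $t_0$, run the sampler with
$$x_t=\sum_j\mu_{t,j}\pi_t^j,\qquad \bar x_t=\sum_j\mu_{t_0,j}\pi_t^j .$$
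Feed the planner the losses $\langle\pi_t^j,\hat c_t\rangle$. If $x_{t,i}=0$, then all $\pi^j_{t,i}=0$, and we set $\hat c_{t,i}=0$.

By (3) and $\mu_{t,j}\ge1/(MT)$, these losses have conditional means $m-\langle\pi_t^j,\ell_t\rangle$ and lie in $[0,4mMT]$. By Cauchy–Schwarz,
$$\sum_j\mu_{t,j}\langle\pi_t^j,\hat c_t\rangle^2\le m\sum_ix_{t,i}\hat c_{t,i}^2 .$$
As before, Lemma 1 shows that the points $x_t$ have expected regret $O(\sqrt{mdT\ln M}+m)$, and that $E=O(M\ln^2(dMT))$.

For each slack $f$, we have $f(x_t)=\sum_j\mu_{t,j}f(\pi_t^j)$ with $f(\pi_t^j)\ge0$. Lemma 1(b) thus yields the factor-9 hypothesis of Lemma 2. Since $W_tx_t\le0$, summing Lemma 2 over the epochs gives both claims. $\blacksquare$

*Proof of Theorem 3.* Choose $v_0=O(\log^3T)$ so that the violation bound of Theorem 1 is at most $v_0B$. Then
$$B=\big\lfloor\min\{v/v_0,\ \max\{1,(\lambda^2T)^{1/3}\}\}\big\rfloor$$
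gives (4). For the lower bounds, write $\varepsilon_t=X_{t,1}-X_{t,2}\in\{\pm1\}$. In every instance below, $(1/2,1/2)\in\mathcal X$.

(i) With $W_t=0$, the two-armed lower bounds $\Omega(\sqrt T)$ of [6] and $\tilde\Omega(\lambda^{1/3}T^{2/3})$ of [8] apply. Now take zero rewards and the rows $\pm(1,-1)$. If $V\le v$, every run of equal actions has length at most $2v$. So the regret is at least $\frac\lambda2\big(\frac T{2v}-1\big)$. The largest of these three bounds matches (4).

(ii) Use the rows $\pm\gamma_t(1,-1)$ with independent uniform signs $\gamma_t$. Then $\sum_t\gamma_t\varepsilon_t$ is a simple random walk. By the Paley–Zygmund inequality, its final absolute value is at least $\sqrt T/2$ with probability at least $3/16$. By averaging, this also holds for some fixed sequence of signs.

(iii) Following [4], choose a unit vector $\gamma_t\in\mathbb R^2$ orthogonal to $\sum_{\tau<t}\varepsilon_\tau\gamma_\tau$. Use the rows $\pm\gamma_{t,k}(1,-1)$ for $k=1,2$. The final sum has squared norm $T$, so one coordinate has absolute value at least $\sqrt{T/2}$. $\blacksquare$

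The constrained instance in (i) also justifies our comment on [1]. Its only feasible point is $(1/2,1/2)$. Independent block samples therefore give a cumulative penalty $\sum_n\pm|\mathcal B_n|$ with independent signs. For the block lengths $|\mathcal B_n|\asymp\sqrt n$ of [1], this is of order $T^{2/3}$ with constant probability.

## VI. Conclusion

The $\sqrt T$ sampling error in constrained adversarial bandits is avoidable, even when the penalties change arbitrarily and no strictly feasible policy exists. If a known super-arm has penalty at most $-\gamma<0$ in every constraint and slot, playing it for the first $\lceil v/\gamma\rceil$ slots turns $V\le v$ into the exact requirement $V\le0$ of [1]. The extra regret is $O(m\lceil v/\gamma\rceil+\lambda)$.

We do not claim that the violation bound is optimal in $m$, $d$ or the logarithmic factors. Two further questions are whether Theorem 2 can hold with logarithmic dependence on $M$, and whether the method extends to action polytopes with exponentially many facets.

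## Appendix

### Proof of Lemma 1

Let $h_n$ be the sum of the relay subgradients chosen at $x_{n+1}$. Optimality in (1) and the three-point identity give
$$\langle\hat c_n,x_{n+1}-u\rangle+\frac{\mathrm{KL}(x_{n+1},x_n)}\eta\le\frac{\mathrm{KL}(u,x_n)-\mathrm{KL}(u,x_{n+1})}\eta+\langle h_n+\nabla Q_n(x_{n+1}),\,u-x_{n+1}\rangle.\tag{5}$$
We bound the sum over $n$ of the last term.

*Relays.* Fix a relay $(f,a)$. In mode high, a positive force requires $f(x_{n+1})\le a$, so the relay contributes at most $\varphi(a-f(u))$. In mode low, a positive force requires $f(x_{n+1})\ge3a$, so it contributes at most $\varphi(f(u)-3a)$.

Let $F_H$ and $F_L$ be its total forces in the two modes. The refill schedule gives
$$F_L\le F_H\le2F_L+1/d.$$
Since $f(u)\ge0$, the relay's total contribution is at most
$$aF_H-3aF_L+f(u)(F_L-F_H)\le a/d-aF_L .$$
The terms $a/d$ sum to at most $1$ over all relays.

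*Feasibility term.* Let $\zeta_n=\langle g_n,x_n-u\rangle$, so that $\nu_n\le\zeta_n\le2m$. Let $A_n^-=A_n-g_ng_n^\top/(2m)$. For block $n$ in phase $j$,
$$\begin{aligned}\frac{\Gamma}{2^j}\langle\nabla Q_n(x_{n+1}),u-x_{n+1}\rangle
&=-\zeta_n+\langle g_n,x_n-x_{n+1}\rangle-\tfrac12\|x_{n+1}-x_n\|_{A_n}^2+\tfrac12\|u-x_n\|_{A_n}^2-\tfrac12\|u-x_{n+1}\|_{A_n}^2\\
&\le-\zeta_n+\frac{\zeta_n^2}{4m}+\tfrac12\|g_n\|_{A_n^{-1}}^2+\tfrac12\|u-x_n\|_{A_n^-}^2-\tfrac12\|u-x_{n+1}\|_{A_n}^2 .\end{aligned}$$
In the last line, the first two terms total at most $-\nu_n/2$. Over a phase, the last two terms telescope to at most $\frac12\max_{x\in\mathcal P}\|u-x\|_2^2\le m$. For the middle term,
$$\frac{\|g_n\|^2_{A_n^{-1}}}{2m}=1-\frac{\det A_n^-}{\det A_n}\le\ln\frac{\det A_n}{\det A_n^-},\qquad \det A_n\le\Big(\frac{\operatorname{tr}A_n}d\Big)^d\le(1+T)^d.$$
So the middle terms total at most $md\ln(1+T)$ over a phase.

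Phase $j$ therefore contributes at most $2^j\big(1-\sum\nu_n/(2\Gamma)\big)$, where the sum is over its blocks. This is at most $2^j$ always, and at most $-3\cdot2^j$ for a completed phase. If block $N$ lies in phase $j^*$, the total is at most $3-2^{j^*+1}$.

Summing (5) and using $\mathrm{KL}(u,x_1)\le m\ln d$, we obtain
$$\sum_n\Big(\langle\hat c_n,x_{n+1}-u\rangle+\frac{\mathrm{KL}(x_{n+1},x_n)}\eta\Big)+2^{j^*+1}+\sum_{\rm relays}aF_L\ \le\ \frac{m\ln d}\eta+4.\tag{6}$$

*Part (a).* For $c\ge0$, maximizing over $x\ge0$ gives
$$\langle c,x_n-x\rangle-\frac{\mathrm{KL}(x,x_n)}\eta\le\sum_i\frac{x_{n,i}}\eta\big(e^{-\eta c_i}-1+\eta c_i\big)\le\frac\eta2\sum_ix_{n,i}c_i^2 .$$
Apply this with $c=\hat c_n$ and $x=x_{n+1}$, sum over $n$, and add (6).

*Part (b).* After each update, a high relay has $f(x_{n+1})\ge a$. Indeed, if it did not flip, its force was less than $\sigma$, which gives the claim. If it just flipped from low, its force was positive, so $f(x_{n+1})\ge3a$. Symmetrically, a low relay has $f(x_{n+1})\le3a$.

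The first epoch is a single block. In every later epoch the modes are constant. Suppose $f(x_n)>9f(x_{n'})$ within such an epoch, and let $a$ be the smallest integer power of $3$ exceeding $f(x_{n'})$. Then
$$3^{-J}\le f(x_{n'})<a<3a<f(x_n)\le1 .$$
So the relay $(f,a)$ exists, and it can be neither high nor low. This is a contradiction.

*Part (c).* The first sum in (6) is at least $-NmU$. Hence $2^{j^*+1}\le Z$, and $aF_L\le Z$ for every relay.

A relay that has completed $j$ low periods has $F_L\ge(2^j-1)/d$ and has flipped at most $2j+1$ times. Since $a\ge1/(3dT)$, we get $2^j\le1+3d^2TZ$. There are $2dJ$ relays, which gives the bound on $E$. Finally, $\nu_n\le m$, so $\sum_n\nu_n\le(j^*+1)(8\Gamma+m)$. $\blacksquare$

### Proof of Lemma 2

Let $\mathcal F_t$ be the history through slot $t$, where $Y_n$ counts as drawn in the first slot of block $n$. Fix the first slot $t_0$ of a block, and condition on a history $\mathcal F_{t_0-1}$ under which an epoch starts there. The matrix $\Sigma$ that this epoch would use in each later block is now deterministic. In a formula for slot $t$, $\Sigma$ denotes the matrix of that slot's block, and $\|r\|_\Sigma^2=r^\top\Sigma r$.

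*Step 1: linear dynamics.* Let $\chi_t=1$ if slots $t_0,\dots,t$ all belong to this epoch and are regular, and let $\chi_t=0$ otherwise. This indicator is nonincreasing and $\mathcal F_{t-1}$-measurable. Define the martingale differences
$$\xi_t=\chi_t\big(e_t-\mathbb E[e_t\mid\mathcal F_{t-1}]\big).$$
Let $\theta_t=1$ in the first slot of a block, and $\theta_t=\theta$ otherwise. When $\chi_t=1$, the sampler obeys
$$e_t=(1-\theta_t)e_{t-1}-\theta\kappa\Sigma W_t^\top S_{t-1}+\xi_t,\qquad S_t=S_{t-1}+W_te_t,\tag{7}$$
with $S_{t_0-1}=0$. All coefficients in (7) are deterministic. The adaptive points $x_n$ affect only the law of the noise.

*Step 2: a martingale representation.* Fix $\tau\ge t_0$, $q\in\mathbb R^K$ and $\alpha\in\{0,1\}$. Starting from $y_\tau=0$ and $q_\tau=q$, define deterministic vectors backwards in time:
$$r_t=y_t+\alpha\ell_t+W_t^\top q_t,\qquad y_{t-1}=(1-\theta_t)r_t,\qquad q_{t-1}=q_t-\theta\kappa W_t\Sigma r_t .$$
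Let $\Phi_t=\langle y_t,e_t\rangle+\langle q_t,S_t\rangle$, so that $\Phi_{t_0-1}=0$. When $\chi_t=1$, equation (7) gives
$$\alpha\langle\ell_t,e_t\rangle+\Phi_t=\langle r_t,e_t\rangle+\langle q_t,S_{t-1}\rangle=\Phi_{t-1}+\langle r_t,\xi_t\rangle.$$
Consequently, whenever $\chi_\tau=1$,
$$\langle q,S_\tau\rangle+\alpha\sum_{t=t_0}^\tau\langle\ell_t,e_t\rangle=\sum_{t=t_0}^\tau\langle r_t,\xi_t\rangle.\tag{8}$$

*Step 3: an energy inequality.* Put $\mathcal E_t=\|q_t\|_2^2/(\theta\kappa)+\|y_t\|_\Sigma^2$. At the last slot of a block $y_t=0$, so a change of $\Sigma$ between blocks has no effect. Using $W_t^\top q_t=r_t-y_t-\alpha\ell_t$,
$$\frac{\|q_{t-1}\|_2^2-\|q_t\|_2^2}{\theta\kappa}=-2\|r_t\|_\Sigma^2+2y_t^\top\Sigma r_t+2\alpha\ell_t^\top\Sigma r_t+\theta\kappa\|W_t\Sigma r_t\|_2^2 .$$
We bound the last three terms.

- By Cauchy–Schwarz, $2y_t^\top\Sigma r_t\le\|y_t\|_\Sigma^2+\|r_t\|_\Sigma^2$.
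- Since $\|\ell_t\|_\Sigma^2\le m$, we have $2\alpha\ell_t^\top\Sigma r_t\le\frac\theta4\|r_t\|_\Sigma^2+4\alpha m/\theta$.
- Since $\operatorname{tr}(W_t\Sigma W_t^\top)\le mG^2$, we have $\theta\kappa\|W_t\Sigma r_t\|_2^2\le\theta\kappa mG^2\|r_t\|_\Sigma^2\le\frac\theta4\|r_t\|_\Sigma^2$.

Also $\|y_{t-1}\|_\Sigma^2\le(1-\theta_t)\|r_t\|_\Sigma^2$ and $\theta\le\theta_t$. Together these give
$$\mathcal E_{t-1}+\tfrac12\theta_t\|r_t\|_\Sigma^2\le\mathcal E_t+8\alpha mB .$$
With $\mathcal E=\|q\|_2^2/(\theta\kappa)+8\alpha mB(\tau-t_0+1)$, it follows that
$$\sum_t\theta_t\|r_t\|_\Sigma^2\le2\mathcal E,\qquad \|q_t\|_2^2\le\theta\kappa\mathcal E.\tag{9}$$
The recursion for $r_t$ now yields $\|r_t\|_\infty\le(1-\theta)\|r_{t+1}\|_\infty+\alpha+G\sqrt{\theta\kappa\mathcal E}$, where $r_{\tau+1}=0$. Therefore
$$b:=2m\max_t\|r_t\|_\infty\le4\alpha mB+\tfrac1{250}\sqrt{\mathcal E/\Lambda}.\tag{10}$$
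The $\ell_1$-diameter of $\mathcal P$ is at most $2m$, so $|\langle r_t,\xi_t\rangle|\le b$. We may assume $b>0$.

*Step 4: the predictable variance.* Let $\omega_t=\mathbb E[\langle r_t,\xi_t\rangle^2\mid\mathcal F_{t-1}]$. Let $\mathbb E_n$ denote expectation given the history before block $n$.

By (12) below, each fresh draw $X$ made in block $n$ of the epoch satisfies $\mathbb E\langle r,X-x_n\rangle^2\le19\|r\|_\Sigma^2$, conditionally on its past. In each slot the sampler either keeps its super-arm or draws a fresh one, according to an independent coin. Induction along the block therefore gives, for every fixed $r$,
$$\mathbb E_n\big[\chi_t\langle r,e_t\rangle^2\big]\le19\|r\|_\Sigma^2\qquad(t\in\mathcal B_n).$$
In the first slot of a block, $\omega_t\le19\|r_t\|_\Sigma^2$. In any other slot,
$$\omega_t\le\chi_t\,\mathbb E\big[\langle r_t,X_t-X_{t-1}\rangle^2\mid\mathcal F_{t-1}\big]\le2\theta\big(19\|r_t\|_\Sigma^2+\chi_{t-1}\langle r_t,e_{t-1}\rangle^2\big).$$
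In both cases $\mathbb E_n\omega_t\le76\,\theta_t\|r_t\|_\Sigma^2$.

We also have $\omega_t\le\theta_tb^2$, so the sum of $\omega_t$ over one block is at most $2b^2$. Apply $e^x\le1+2x$, valid on $[0,1]$, block by block. With (9), this gives
$$\mathbb E\exp\Big(\sum_t\frac{\omega_t}{2b^2}\Big)\le\exp\frac{152\,\mathcal E}{b^2}.$$
Hence $\sum_t\omega_t\le\bar\omega:=304\,\mathcal E+2b^2\Lambda$, except with probability $e^{-\Lambda}$.

*Step 5: concentration.* Freedman's inequality [23] concerns a martingale with increments bounded by $b$. The probability that its absolute value is at least $y$, while its predictable variance is at most $\bar\omega$, is at most $2\exp\big(-y^2/(2\bar\omega+2by/3)\big)$. Take $y=\sqrt{2\bar\omega\Lambda}+b\Lambda$ and use (10). Except with probability $3e^{-\Lambda}$,
$$\Big|\sum_{t=t_0}^\tau\langle r_t,\xi_t\rangle\Big|\le25\sqrt{\mathcal E\Lambda}+3b\Lambda\le26\sqrt{\mathcal E\Lambda}+12\alpha mB\Lambda.\tag{11}$$

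Take a union bound over the at most $T^2$ pairs $(t_0,\tau)$ and the following choices of $(\alpha,q)$:

- $\alpha=1$ and $q=0$;
- $\alpha=0$ and $q$ one of the $K$ coordinate vectors;
- $\alpha=0$ and $q$ one of the $d$ columns of $W_{\tau+1}$, if $\tau<T$.

All these instances of (11) hold with probability at least $1-\delta$.

On this event, every slot is regular. The first slot of an epoch is regular because the ledger is zero. If $\chi_\tau=1$ and slot $\tau+1$ is in the same epoch, then (8), (11) and the third choice give
$$\|z_{\tau+1}\|_\infty\le26\,\kappa G\sqrt{\frac{\Lambda}{\theta\kappa}}=\frac{26}{500m}<\frac1{18m}.$$
So (8) holds throughout every epoch. The first two choices now give the two stated bounds. $\blacksquare$

### Sampling rule $P(\cdot)$

We use dependent rounding [24]. Given $p\in\mathcal P$, it returns $X\in\mathcal D$ with $\mathbb EX=p$ and $\operatorname{Cov}(X_i,X_j)\le0$ for $i\ne j$. Since $\sum_iX_i$ is constant,
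$$\operatorname{Var}\langle r,X\rangle=\sum_{i<j}-\operatorname{Cov}(X_i,X_j)(r_i-r_j)^2\le2\sum_ir_i^2\,p_i(1-p_i).$$
Under the hypotheses of Lemma 2, for $p=x_n$ or $p=p_t$, we claim that
$$\mathbb E\langle r,X-x_n\rangle^2\le19\|r\|_\Sigma^2.\tag{12}$$
Neither side changes when a constant is added to all coordinates of $r$. We may thus assume $\langle s,r\rangle=0$, so that $\|r\|_\Sigma^2=\sum_is_ir_i^2$.

By the factor-9 hypothesis and (2), $p_i(1-p_i)\le(9+\frac19)s_i$. The variance is therefore at most $\frac{164}9\|r\|_\Sigma^2$. By (2) and Cauchy–Schwarz, the squared bias is
$$\langle r,p-x_n\rangle^2\le\frac{\|s\|_1}{81m^2}\|r\|_\Sigma^2\le\frac1{81}\|r\|_\Sigma^2 .$$
Adding the two bounds proves (12).
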